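\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{\Large\bfseries Sharp Sobolev Exponents of the Noise for Existence of Derivatives of $h(X+tN)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fahs and Abou-Faycal~\cite{FA}, adapting Barron's argument for Gaussian noise, showed that $h(X+tN)$ is differentiable in $t>0$ when $N$ is symmetric $\alpha$-stable and $X$ is an independent Random Variable (RV) in
\begin{equation*}
\mathcal{L}=\left\{\text{RVs } U:\ \E\ln(1+|U|)<\infty\right\}.
\end{equation*}
This report determines how much Sobolev smoothness of the noise such a statement needs. Let $X,N\in\mathcal{L}$ be independent and let $N$ have PDF $p$. Half a derivative of $\sqrt p$, square integrable with the weight $1+x^2$, already makes the entropy continuously differentiable. If $X$ or $N$ is bounded, the entropy is twice as smooth as the noise: $\sqrt p\in H^{\beta/2}$ implies that it is of class $C^\beta$, for every $0<\beta<5$. Examples with a binary input show that the exponents $1/2$ and $\beta/2$ cannot be lowered, and that the implication fails for every $\beta\ge5$. In particular, a $1/2$-H\"older PDF within a factor of two of a stable PDF can give a nowhere differentiable entropy.
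\end{abstract}

\section{Main Results}

For $N\sim\mathcal{S}(\alpha;1)$, $0<\alpha<2$, the existence of $J_\alpha(X+\sqrt[\alpha]{\eta}N)$ is obtained in~\cite{FA} by differentiating $h(X+\sqrt[\alpha]{\eta}N)$ in $\eta$. Stability enters that proof only through bounds on the PDF $p_0$ of $N$, which is positive, has tails of order $|x|^{-1-\alpha}$ and satisfies
\begin{equation}
\label{stable}
|p_0^{(k)}(x)|\le C_k(1+|x|)^{-k}p_0(x),\qquad k\ge 0.
\end{equation}
We ask how rough the noise may be before the conclusion fails. From now on $N$ is independent of $X$ and has a general PDF $p$, and $u=\sqrt p$. We use the parameters $t=\sqrt[\alpha]{\eta}$ and $a=1/t$. Since
\begin{equation*}
h(X+tN)=g(1/t)+\ln t,\qquad g(a)=h(aX+N),
\end{equation*}
the choice of parameter has no effect on smoothness. We write $H^s$ for the $L^2$ Sobolev space on $\R$. A function is of class $C^\beta$ if it has $\lfloor\beta\rfloor$ continuous derivatives and, for noninteger $\beta$, the last one is locally H\"older of exponent $\beta-\lfloor\beta\rfloor$.

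\begin{theorem}
\label{thm1}
Let $X,N\in\mathcal{L}$ and assume that
\begin{equation}
\label{K}
\mathcal{K}=\iint_{|x-x'|\le1}(1+x^2)\,\frac{(u(x)-u(x'))^2}{(x-x')^2}\,dx\,dx'<\infty .
\end{equation}
Then $h(X+tN)$ is finite and continuously differentiable in $t>0$.
\end{theorem}

\begin{theorem}
\label{thm2}
Let $X,N\in\mathcal{L}$, with at least one of them bounded. If $0<\beta<5$ and $u\in H^{\beta/2}$, then $h(X+tN)$ is finite and of class $C^\beta$ in $t>0$.
\end{theorem}

\begin{theorem}
\label{thm3}
Let $X$ be uniform on $\{0,1\}$ and let $p_0$ be the PDF of $\mathcal{S}(\alpha;1)$, $0<\alpha<2$.
\begin{itemize}
\item[(a)] For every $\beta>0$ there is a PDF with $p_0/2\le p\le 3p_0/2$ and $u\in H^s$ for all $s<\beta/2$, such that at no point $t_0>0$ does $h(X+tN)$ equal a polynomial plus $o(|t-t_0|^\beta)$.
\item[(b)] For $\beta=1$ the entropy in (a) is nowhere differentiable. Given any bounded measurable $\kappa\ge0$ with $\kappa(0+)=0$, one can take $u$ to be $1/2$-H\"older and such that the integral in~(\ref{K}) is finite once the factor $\kappa(|x-x'|)$ is inserted.
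\item[(c)] There is a PDF, equal to $p_0$ outside a bounded interval and with $u\in H^s$ for all $s$, such that $h(X+tN)$ has no fifth derivative at $t=1$.
\end{itemize}
\end{theorem}

Since $\mathcal{K}\le C\int(1+x^2)u'^2\,dx$, Theorem~\ref{thm1} contains the theorem of~\cite{FA} by~(\ref{stable}). It also covers noise of infinite Fisher information. Theorem~\ref{thm3} shows that the smoothness exponents and the range $\beta<5$ are the best possible. We do not claim that the weight $1+x^2$ is optimal, and we do not treat higher derivatives when $X$ and $N$ are both unbounded.

Theorem~\ref{thm2} also gives $J_\alpha$ a new role. Recall from~\cite{FA2} that, up to normalization, $J_\alpha(N)$ is the right derivative of $h(N+\sqrt[\alpha]{\eta}N_0)$ at $\eta=0$, for an independent $N_0\sim\mathcal{S}(\alpha;1)$.

\begin{corollary}
\label{cor}
Let $0<\alpha<2$, let $X$ be bounded, and let $N\in\mathcal{L}$ have finite $h(N)$ and finite $J_\alpha(N)$. Then $h(X+tN)$ is of class $C^\alpha$ in $t>0$.
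\end{corollary}

For Gaussian noise, Barron's finite variance assumption~\cite{Barron} has been removed by Gavalakis and Kontoyiannis~\cite{GK}, and in higher dimensions in~\cite{EGK}. Those results weaken the assumptions on the input. For general noise, the closest works are those of Guo, Shamai and Verd\'u~\cite{GSV} and of Park, Serpedin and Qaraqe~\cite[Theorems 6 and 7]{PSQ}. The latter gives formulas for the first two derivatives of the entropy. Its general hypotheses involve one and two derivatives of $p$ respectively, and include the interchange of differentiation and integration. We know of no earlier result that gives the fractional exponents above or the limit at order five.

Several of our tools are classical. The doubling of smoothness is familiar for autocorrelations, and the examples in (a) and (b) are lacunary series of Weierstrass type. The proof of Theorem~\ref{thm1} writes a derivative as an integral in one more variable, as is done for the degree of $H^{1/2}$ maps~\cite{BN}. The first bound of Lemma~\ref{lem2} is an inequality of Lions and Villani~\cite{LV}. Its refinement uses an iteration in the style of Campanato~\cite{Cam}, and has a threshold analogous to that of $u\mapsto|u|$ on Sobolev spaces~\cite{BM}.

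\subsection{Technical Lemmas}

We denote the $L^2$ norm by $\|\cdot\|$ and the unitary Fourier transform of $u$ by $\hat u$. Let $\Phi(q)=-q\ln q$ and $\ell(y)=\ln(e+|y|)$. For $\nu>1$, splitting at $q=1$ and at $q=(e+|y|)^{-4}$ gives
\begin{equation}
\label{cont}
|\Phi(q)|\le C_\nu\left(q^\nu+q\,\ell(y)+(e+|y|)^{-2}\right).
\end{equation}
By the Dominated Convergence Theorem (DCT), $\int\Phi(q)\,dy$ is therefore finite and continuous on the nonnegative functions of $L^1(\ell\,dy)\cap L^\nu$. Convolution with a law in $\mathcal{L}$ is bounded on this space, because $\ell(x+y)\le\ell(x)\ell(y)$. In Theorems~\ref{thm1} and~\ref{thm2} we have $u\in H^s$ for some $s>0$, so $p$ belongs to the space for some $\nu>1$. Hence the entropies are finite, and they converge when $p$ is mollified.

Fix an even $\chi\ge0$ in $C_c^\infty(-\frac12,\frac12)$ with $\int\chi^2=1$, and an independent RV $W$ with PDF $\chi^2$. Define
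\begin{align*}
P(r,x)&=\int p(x-rw)\chi(w)^2\,dw, \qquad T(r,x)=\int w\,p(x-rw)\chi(w)^2\,dw,\\
\Gamma(r,x)&=\frac1{r^2}\iint_{[-\frac12,\frac12]^2}\big(u(x-rw)-u(x-rw')\big)^2dw\,dw',\qquad
v(r)=\int\min(1,r^2\xi^2)|\hat u|^2d\xi .
\end{align*}
Variables used as subscripts on $P,Q,R,T$ and $\pi$ denote partial derivatives. The function $P(r,\cdot)$ is the PDF of $N+rW$. It is smooth, $P\le C/r$, and $P_r=-T_x$.

Call a function $u$ \emph{regular} if it is smooth and positive, decays exponentially, and every ratio $u^{(k)}/u$ is bounded. It need not be normalized. The heat flow $U_\tau=e^{\tau\partial^2}u$ preserves regularity. Fix $0<\sigma<\frac12$ and set
\begin{equation*}
g_u(a)=\int\Phi\big(\E[u(y-aX)^2]\big)dy,\qquad
\Omega(\rho)^2=4\int\min\big(1,\rho(1+|\xi|)\big)^{2\sigma}\xi^4|\hat u|^2d\xi .
\end{equation*}
The function $\Omega$ is nondecreasing, and
\begin{equation}
\label{Om}
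\|u''(\cdot+z)-u''\|\le\Omega(|z|),\qquad \|u''\|\le\Omega(1),\qquad \Omega(K\rho)\le K^\sigma\Omega(\rho)\quad(K\ge1).
\end{equation}
Three lemmas are needed. Their constants depend only on $\chi$ and $\sigma$.

\begin{lemma}
\label{lem1}
For any PDF $p=u^2$ and $0<r\le1$,
\begin{equation*}
|P_x|+|P_r|+\frac{|T|}{r}\le C\sqrt{P\Gamma},\qquad |P_{rx}|\le Cr^{-3/2}\sqrt\Gamma,\qquad \int\Gamma\,dx\le C\,\frac{v(r)}{r^2}.
\end{equation*}
If $\mathcal{K}<\infty$, then $(1+x^2)\Gamma$ is at most $C\mathcal{K}/r^2$, is integrable on $(0,1)\times\R$, and is integrable in $x$ at $r=1$.
\end{lemma}

\begin{lemma}
\label{lem2}
Let $u$ be regular and $d=|u''|+u'^2/u$. Then $\|d\|\le4\|u''\|$, and for all $\rho>0$,
\begin{equation*}
\big\|(d-u/\rho^2)_+\big\|\le C\,\Omega(\rho).
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem3}
Let $u$ be regular and $|X|\le1$. Then $g_u'(0)=0$ and, for all $\tau>0$ and $a,b\in\R$,
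\begin{align}
&\|g_u''\|_\infty\le C\|u'\|^2,\qquad \|g_u^{(4)}\|_\infty\le C\|u''\|^2,\label{ap1}\\
&\|g_u''-g_{U_\tau}''\|_\infty+\tau\|g_{U_\tau}^{(4)}\|_\infty\le C\int\min(1,\tau\xi^2)\,\xi^2|\hat u|^2d\xi,\label{ap2}\\
&|g_u^{(4)}(b)-g_u^{(4)}(a)|\le C\,\Omega(|b-a|)^2.\label{ap3}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem1}]
Write $u_w=u(x-rw)$. Each of $rP_x$, $rP_r$ and $T$ equals $\int u_w^2\psi\chi\,dw$, with $\psi=2\chi'$, $-\chi-2w\chi'$ and $w\chi$ respectively. In all three cases $\int\psi\chi=0$, so the integral equals
\begin{equation*}
\iint\big[(u_w+u_{w'})\chi(w)\chi(w')\big]\big[(u_w-u_{w'})\psi(w)\chi(w')\big]dw\,dw' .
\end{equation*}
The Cauchy--Schwarz inequality bounds this by $2\sqrt P\cdot Cr\sqrt\Gamma$. Similarly, $r^2P_{rx}$ is the integral of $u_w^2$ against $-(w\chi^2)''$, which has mean zero. Subtracting $u_{w'}^2$ and using $\int u_w^2\,dw\le1/r$ gives the second bound. The third follows from Plancherel's theorem. Finally,
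\begin{equation*}
(1+x^2)\Gamma\le\frac{C}{r^4}\iint_{|x_1-x|,|x_2-x|\le r/2}(1+x_1^2)\big(u(x_1)-u(x_2)\big)^2dx_1\,dx_2\le \frac{C\mathcal{K}}{r^2}.
\end{equation*}
Integrating the middle expression in $x$ produces a factor of at most $r$. Both integrability claims follow, since $\int_{|x_1-x_2|}^1r^{-3}dr\le|x_1-x_2|^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem2}]
We first bound $A(\rho)=\|(|u''|-u/\rho^2)_+\|$. Let $K\ge1$ and partition $\R$ into intervals $I$ of length $L=K\rho$. Let $I^*$ be the concentric interval of length $3L$, let $m$ be the mean of $u''$ on $I^*$, and let $\epsilon_I=\|u''-m\|_{L^2(I^*)}$. By~(\ref{Om}),
\begin{equation*}
\sum_I\epsilon_I^2=\frac1{6L}\sum_I\iint_{I^*\times I^*}\big(u''(x)-u''(x')\big)^2dx\,dx'\le3\,\Omega(3L)^2 .
\end{equation*}
The polynomial with second derivative $m$ that is tangent to $u$ at the center of $I$ differs from $u$ by at most $CL^{3/2}\epsilon_I$ on $I^*$. Adding a constant to it gives a polynomial $\Pi$ with $\Pi''=m$ and $0\le u\le\Pi\le u+CL^{3/2}\epsilon_I$ on $I^*$. With the notation $A_I(f,\rho)=\|(|f''|-f/\rho^2)_+\|_{L^2(I)}$, we have
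\begin{align}
|A_I(u,\rho')-A_I(\Pi,\rho')|&\le CK^2\epsilon_I\qquad(\rho'\ge\rho),\label{poly1}\\
A_I(\Pi,\rho)&\le4K^{-1/2}A_I(\Pi,3L).\label{poly2}
\end{align}
Equation~(\ref{poly1}) is the triangle inequality. To justify~(\ref{poly2}) we may assume that $\Pi(x_0)<\rho^2|m|$ at some $x_0\in I$, since otherwise its left side vanishes. Every such point is within $\sqrt2\rho$ of one of the two complex roots of $\Pi$, so $A_I(\Pi,\rho)^2\le6\rho m^2$. For $x\in I$ the point $2x_0-x$ lies in $I^*$, where $\Pi\ge0$. Hence
\begin{equation*}
\Pi(x)\le\Pi(x)+\Pi(2x_0-x)=2\Pi(x_0)+m(x-x_0)^2\le3L^2|m| .
\end{equation*}
This gives $A_I(\Pi,3L)^2\ge\frac49Lm^2$ and proves~(\ref{poly2}). Summing squares over $I$ and using~(\ref{Om}),
\begin{equation*}
\frac{A(\rho)}{\Omega(\rho)}\le4K^{-1/2}(3K)^\sigma\,\frac{A(3K\rho)}{\Omega(3K\rho)}+C_K .
\end{equation*}
Because $\sigma<\frac12$, we can fix $K$ so that the coefficient is at most $\frac12$. As $A(\rho)\le\Omega(\rho)$ for $\rho\ge1$, iteration gives $A(\rho)\le C\Omega(\rho)$ for all $\rho$.

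Next let $z=u'/u$, $\Lambda\ge0$, $\omega=(|z|-\Lambda)_+$ and $S=\|uz\omega\|$. The derivative of $u^2\,\mathrm{sgn}(z)\,\omega^3$ integrates to zero, and $z'=u''/u-z^2$. Therefore
\begin{equation*}
3\int uu''\omega^2=\int u^2\omega^2|z|\,(|z|+2\Lambda)\ge S^2+2\Lambda^2\int u^2\omega^2 .
\end{equation*}
Since $\|u\omega^2\|\le S$, it follows that $S\le3\|(u''-\frac23\Lambda^2u)_+\|$. The choice $\Lambda=0$ gives $\|d\|\le4\|u''\|$. The choice $\Lambda=1/\rho$, together with $u(z^2-\Lambda^2)_+\le2u|z|\omega$, gives
\begin{equation*}
\|(d-2u/\rho^2)_+\|\le A(\rho)+6A(2\rho)\le C\,\Omega(\rho).
\end{equation*}
Replacing $\rho$ by $\sqrt2\rho$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem3}]
For fixed $(a,y)$, regard $\bu^{(i)}=u^{(i)}(y-aX)$ as a vector of the Hilbert space $\mathcal{H}=L^2(F_X)$, whose norm we write as $|\cdot|$. Let $q=|\bu|^2$. A \emph{monomial of order $k$} is a finite product
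\begin{equation*}
q\prod_l\frac{\langle X^{n_l}\bu^{(i_l)},\bu^{(j_l)}\rangle}{q},\qquad\sum_l(i_l+j_l)=k .
\end{equation*}
By regularity, monomials decay exponentially in $y$ and $\ln q$ grows at most linearly, locally uniformly in $a$ and along the heat flow. This justifies the differentiations and integrations by parts that follow. As $\partial_aq=-\partial_y\langle X\bu,\bu\rangle$,
\begin{equation*}
g_u'(a)=-2\int\frac{\langle X\bu,\bu\rangle\langle\bu',\bu\rangle}{q}\,dy .
\end{equation*}
This vanishes at $a=0$, and the integrand is a monomial of order one. The operators $\partial_a$ and $\partial_y$ raise the order by one, and $\partial_\tau$ raises it by two.

In a monomial of order $2m$, a derivative of order $i>m$ occurs only once, and the other orders add up to less than $m$. One integration by parts therefore lowers the highest order. Repeating this step, $g_u''$ is the integral of a fixed linear combination of monomials of order two in $\bu,\bu'$. Likewise, $g_u^{(4)}$ and $\partial_\tau g_{U_\tau}''$ are integrals of fixed combinations of monomials of order four in $\bu,\bu',\bu''$, formed from $u$ and $U_\tau$ respectively.

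Let $D=|d(y-aX)|$, the norm being that of $\mathcal{H}$. Then $|\bu''|\le D$ and $|\bu'|^2\le D|\bu|$. So these monomials are bounded by $|\bu'|^2$ in order two and by $D^2$ in order four. Equation~(\ref{ap1}) now follows from Lemma~\ref{lem2}. So does~(\ref{ap2}), because
\begin{equation*}
\tau\|U_\tau''\|^2\le\int_0^\tau\|U_s''\|^2ds=\frac12\int(1-e^{-2\tau\xi^2})\,\xi^2|\hat u|^2d\xi .
\end{equation*}

It remains to prove~(\ref{ap3}). Write $g_u^{(4)}(a)=\int F(\bu,\bu',\bu'')\,dy$. The function $F(\bv_0,\bv_1,\bv_2)$ is a polynomial of degree at most two in $\bv_2$, with bounded Hessian in that variable. Let $\Psi$ be its gradient in $\bv_2$. The substitution $(\bv_0,\bv_1,\bv_2)\to(c\bv_0,c\lambda\bv_1,c\lambda^2\bv_2)$ multiplies $F$ by $c^2\lambda^4$ and $\Psi$ by $c\lambda^2$. Both functions are bounded and Lipschitz on $\{\frac12\le|\bv_0|\le2,\ |\bv_1|\le 2,\ |\bv_2|\le2\}$, with absolute constants. In particular $|\Psi(\bu,\bu',\bu'')|\le CD$.

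The triangle inequality in $\mathcal{H}$ and Lemma~\ref{lem2} give
\begin{equation}
\label{vec}
\int(D-|\bu|/\rho^2)_+^2\,dy\le\|(d-u/\rho^2)_+\|^2\le C\,\Omega(\rho)^2 .
\end{equation}
Put $\lambda=(D/|\bu|)^{1/2}$. Applying~(\ref{vec}) at $2\rho$ yields $\int_{\lambda>1/\rho}D^2dy\le C\Omega(\rho)^2$. Hence, for $\delta>0$,
\begin{equation}
\label{layer}
\int D^2\min(1,\delta\lambda)\,dy\le C\int_0^1\Omega(\delta/s)^2ds\le C\,\Omega(\delta)^2,
\end{equation}
where the last step uses~(\ref{Om}) and $2\sigma<1$.

Now let $\zeta$ be a function of $X$ with values in $[-\delta,\delta]$. Let $\tu^{(i)}$ and $\tilde D$ be defined with $y-aX+\zeta$ in place of $y-aX$; equation~(\ref{vec}) holds for them too. Set
\begin{equation*}
\mathcal{E}=|\tu''-\bu''|+\Big(\frac1\delta\int_{-\delta}^{\delta}|\bu''(y+z)-\bu''(y)|^2dz\Big)^{1/2},\qquad D_*=D+\mathcal{E},\qquad\lambda_*=(D_*/|\bu|)^{1/2}.
\end{equation*}
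Then $\|\mathcal{E}\|\le3\Omega(\delta)$, $|\bu'|\le\lambda_*|\bu|$ and $|\tu''|\le\lambda_*^2|\bu|$. Taylor's formula, applied for each value of $X$, gives
\begin{equation*}
|\tu'-\bu'|\le\delta\lambda_*^2|\bu|,\qquad|\tu-\bu|\le(\delta\lambda_*+\delta^2\lambda_*^2)|\bu| .
\end{equation*}
Consider the error made by freezing the first two arguments,
\begin{equation*}
\Xi=|F(\tu,\tu',\tu'')-F(\bu,\bu',\tu'')|+|\Psi(\tu,\tu',\tu'')-\Psi(\bu,\bu',\tu'')|^2 .
\end{equation*}
Where $\delta\lambda_*\le\frac14$, homogeneity and the Lipschitz bounds give $\Xi\le C\delta\lambda_*D_*^2$. Elsewhere we use $\Xi\le C(\tilde D^2+D_*^2)$. There $|\tu|\le21\delta^2D_*$, and so $\tilde D\le(\tilde D-|\tu|/\delta^2)_++21D_*$. Treating the cases $\mathcal{E}\ge D$ and $\mathcal{E}<D$ separately, we obtain at every $y$
\begin{equation*}
\Xi\le C\left[\mathcal{E}^2+D^2\min(1,\delta\lambda)+(\tilde D-|\tu|/\delta^2)_+^2\right].
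\end{equation*}
Equations~(\ref{vec}) and~(\ref{layer}) then give $\int\Xi\,dy\le C\Omega(\delta)^2$.

We use this bound twice. Let $\Psi_a(y)=\Psi(\bu,\bu',\bu'')$. Taking $\zeta=z$ constant, and recalling that $\Psi$ is Lipschitz in $\bv_2$, we get $\|\Psi_a(\cdot+z)-\Psi_a\|\le C\Omega(|z|)$ in $L^2(\R;\mathcal{H})$. Averaging Plancherel's identity over $0<z<\rho$ yields
\begin{equation*}
\int_{|\xi|\ge1/\rho}|\widehat{\Psi_a}|^2d\xi\le C\,\Omega(\rho)^2,
\end{equation*}
and the same bound holds for $u''$. Next take $\zeta=(a-b)X$ and $\delta=|b-a|$. Then
\begin{align}
|g_u^{(4)}(b)-g_u^{(4)}(a)|&\le\Big|\int\langle\Psi_a,\tu''-\bu''\rangle\,dy\Big|+C\,\Omega(\delta)^2\label{f1}\\
&\le2\int\min(1,\delta|\xi|)\,|\widehat{\Psi_a}|\,|\widehat{u''}|\,d\xi+C\,\Omega(\delta)^2\label{f2}\\
&\le C\int_0^1\Omega(\delta/s)^2ds\le C\,\Omega(\delta)^2.\label{f3}
\end{align}
Equation~(\ref{f1}) follows from the bound on $\Xi$ and the expansion of $F$ in $\bv_2$. Equation~(\ref{f2}) is due to Plancherel's theorem. For~(\ref{f3}), write $\min(1,\delta|\xi|)=\int_0^1\mathbf{1}\{|\xi|\ge s/\delta\}\,ds$ and apply the Cauchy--Schwarz inequality.
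\end{IEEEproof}

\subsection{Existence of the Derivatives}

For $0<\epsilon\le1$ let $\Phi_\epsilon(q)=\Phi(q+\epsilon)-\Phi(\epsilon)$. By concavity $q\Phi'(q+1)\le\Phi_\epsilon(q)\le\Phi(q)$. Hence $\int\Phi_\epsilon(q)\to\int\Phi(q)$ as $\epsilon\to0$ for every bounded PDF $q$ of finite entropy.

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Restrict $t$ to a compact subinterval of $(0,\infty)$. Let $Z=(y-X)/t$ and
\begin{equation*}
Q(t,r,y)=\E[t^{-1}P(r,Z)],\qquad R(t,r,y)=\E[t^{-1}ZP_r(r,Z)] .
\end{equation*}
Thus $Q$ is the PDF of $X+t(N+rW)$. By Lemma~\ref{lem1}, $(1+|x|)(|P_x|+|P_r|+|P_{rx}|)$ is bounded when $r$ stays away from zero. We may therefore differentiate under the expectation:
\begin{equation*}
Q_y=\E[t^{-2}P_x],\qquad Q_r=\E[t^{-1}P_r],\qquad Q_t=-\E[t^{-2}(P+ZP_x)],\qquad Q_{rt}=-R_y .
\end{equation*}

We claim that $Q_y$, $Q_r$, $Q_t$ and $R$, each divided by $\sqrt Q$, are continuous in $t$ with values in $L^2((0,1)\times\R)$. Quotients are taken to be zero where $Q=0$. By Lemma~\ref{lem1}, each of them is a power of $t$ times an inner product $\langle\mathbf f(t),\mathbf e(t)\rangle$ in $\mathcal{H}=L^2(F_X)$, where
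\begin{equation*}
\mathbf f(t)=t^{-1/2}f(r,Z),\qquad\mathbf e(t)=\big(P(r,Z)/(tQ)\big)^{1/2},\qquad|\mathbf e(t)|\le1,
\end{equation*}
and $f\in L^2((0,1)\times\R)$ vanishes where $P$ does. Continuity of dilations in $L^2$ gives $\mathbf f(t)\to\mathbf f(t_0)$ in $L^2(dr\,dy;\mathcal{H})$ as $t\to t_0$. Where $Q(t_0,r,y)>0$ we have $\mathbf e(t)\to\mathbf e(t_0)$, and elsewhere $\mathbf f(t_0)=0$. The claim follows by the DCT. Consequently
\begin{equation*}
G(t)=\int_0^1\!\!\int\frac{Q_yR+Q_tQ_r}{Q}\,dy\,dr
\end{equation*}
converges absolutely and is continuous.

Now integrate the identity
\begin{equation*}
\partial_t\partial_r\Phi_\epsilon(Q)=-\partial_y\big(\Phi_\epsilon'(Q)R\big)-\frac{Q_yR+Q_tQ_r}{Q+\epsilon}
\end{equation*}
over $[t_1,t_2]\times[r_0,1]\times[-y_n,y_n]$. Since $R$ is integrable and $\Phi_\epsilon'(Q)$ is bounded, the boundary terms in $y$ vanish along a suitable sequence $y_n\to\infty$. Letting $\epsilon\to0$ and then $r_0\to0$, we find with $N_1=N+W$ that
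\begin{equation*}
\Big[h(X+tN)-h(X+tN_1)\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}G(t)\,dt .
\end{equation*}

It remains to treat the smooth noise $N_1$. Fix $r=1$ and let $\pi=t^{-1}P(1,Z)$. Then
\begin{equation*}
I(t)=h(X+tN_1)-h(N_1)-\ln t=\int\big(\Phi(Q)-\E\,\Phi(\pi)\big)dy .
\end{equation*}
Since $|\pi_t|\le C\sqrt\pi$ and $|Q_t|\le C\sqrt Q$, the integrand is $C^1$ in $t$, with derivative $\E[\pi_t\ln(\pi/Q)]$. Define the RVs
\begin{equation*}
S=1+\frac{N_1P_x(1,N_1)}{P(1,N_1)},\qquad\imath(t)=\ln\frac{P(1,N_1)}{t\,Q(t,1,X+tN_1)} .
\end{equation*}
It suffices to show that the family $S\,\imath(t)$ is uniformly integrable. Fubini's theorem then shows that $I$ is a primitive of $-t^{-1}\E[S\,\imath(t)]$. This function is continuous by Vitali's theorem, because $\imath(t)\to\imath(t_0)$ almost surely for each $t_0$.

Lemma~\ref{lem1} gives $\E S^2<\infty$ and $P_x(1,\cdot)\in L^1$. Let $m_k=\Pr(\lfloor X\rfloor=k)$ and $M=m_{\lfloor X\rfloor}$. The entropy $\E[-\ln M]$ of $\lfloor X\rfloor$ is finite since $X\in\mathcal{L}$. We have $\E e^{-\imath(t)}\le1$, and
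\begin{equation*}
\E[Me^{\imath(t)}]=\int\frac{\E[M\pi^2]}{Q}\,dy\le\sum_km_k\int\sup_{k\le x\le k+1}\frac1tP\Big(1,\frac{y-x}t\Big)dy\le1+\frac{\|P_x(1,\cdot)\|_{1}}t .
\end{equation*}
Hence $|\imath(t)|\le-\ln M+V(t)$ with $V(t)\ge0$ and $\E e^{V(t)}\le C$. The RV $S\ln M$ is integrable by independence, and $SV(t)$ is bounded in $L^{4/3}$ by H\"older's inequality. This proves uniform integrability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
We use the classical inverse approximation argument of Bernstein and Zygmund~\cite{Zyg}. For $0<\gamma<2$ and $f_j\in C^2(\R)$,
\begin{equation}
\label{BZ}
\|f-f_j\|_\infty+4^{-j}\|f_j''\|_\infty\le e_j,\quad\sum_{j\ge0}2^{j\gamma}e_j<\infty\quad\Longrightarrow\quad f\in C^\gamma .
\end{equation}
Indeed, interpolation bounds the $C^\gamma$ norm of $f_{j+1}-f_j$ by $C2^{j\gamma}(e_j+e_{j+1})$. We also use
\begin{equation}
\label{dyad}
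\sum_{j\ge0}2^{j\gamma}\min(1,4^{-j}\xi^2)\le C|\xi|^\gamma .
\end{equation}

Assume first that $X$ is bounded; by scaling, $|X|\le1$. For $\beta\ge2$, let $u_n$ be the convolution of $u(x)\vartheta(x/n)$ with the PDF proportional to $\mathrm{sech}(nx)$. Here $\vartheta\ge0$ is a smooth compactly supported cutoff equal to one near zero. For large $n$ the function $u_n$ is regular, and $u_n\to u$ in $H^{\beta/2}\cap L^2(\ell\,dx)$. By~(\ref{cont}), $g_{u_n}\to g_u=g$ pointwise, and the same convergence holds after applying $e^{\tau\partial^2}$.

\emph{Case $4\le\beta<5$.} Take $\sigma=\beta/2-2$ if $\beta>4$, and $\sigma=\frac14$ if $\beta=4$. The moduli $\Omega$ of the $u_n$ converge uniformly to that of $u$, and each tends to zero at the origin. By~(\ref{ap1}),~(\ref{ap3}) and the Arzel\`a--Ascoli theorem, $g_{u_n}\to g$ in $C^4$ on compact sets. So~(\ref{ap3}) holds for $u$. For $\beta>4$ we conclude from $\Omega(\rho)^2\le C\rho^{\beta-4}\|u\|_{H^{\beta/2}}^2$.

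\emph{Case $2\le\beta<4$.} For each $\tau>0$ the previous argument applies to the sequence $e^{\tau\partial^2}u_n\to U_\tau$. The right side of~(\ref{ap2}) for $u_n$ tends to zero with $\tau$, uniformly in $n$. Hence $g_{u_n}''$ is uniformly Cauchy on compact sets. It follows that $g\in C^2$, that $g'(0)=0$ and $\|g''\|_\infty\le C\|u'\|^2$, and that~(\ref{ap2}) holds for $u$. For $\beta>2$, apply~(\ref{BZ}) and~(\ref{dyad}) with $f=g''$, $f_j=g_{U_\tau}''$, $\tau=4^{-j}$ and $\gamma=\beta-2$.

\emph{Case $0<\beta<2$.} Let $g_r(a)=h(aX+N+rW)$. By Lemma~\ref{lem1}, $\sqrt{P(r,\cdot)}\in H^1$, and the case $\beta=2$ gives $\|g_r''\|_\infty\le Cv(r)/r^2$. Now let $Q=\E P(r,y-aX)$ and $R=\E T(r,y-aX)$, so that $Q_r=-R_y$. Lemma~\ref{lem1} and the Cauchy--Schwarz inequality give
\begin{equation*}
\Big|\frac d{dr}\int\Phi_\epsilon(Q)\,dy\Big|=\Big|\int\frac{R\,Q_y}{Q+\epsilon}\,dy\Big|\le Cr\int\Gamma\,dx\le C\,\frac{v(r)}r .
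\end{equation*}
Therefore $\|g-g_r\|_\infty\le C\int_0^rv(\rho)\,d\rho/\rho$. We conclude by~(\ref{BZ}) and~(\ref{dyad}) with $f_j=g_{2^{-j}}$, $e_j=C\sum_{i\ge j}v(2^{-i})$ and $\gamma=\beta$.

In all three cases, the resulting bound on the $C^\beta$ norm of $g$ over a compact interval is the same for all inputs with $|X|\le1$.

Finally let $|N|\le B$, $X\in\mathcal{L}$ and $0<t_1\le t\le t_2$. Partition $\R$ into consecutive intervals $I_k$ of a common length greater than $2Bt_2$, and let $q_k(y)=\E[t^{-1}p((y-X)/t);\,X\in I_k]$. At each $y$ at most two of the $q_k$ are nonzero, and they are consecutive. Hence
\begin{equation*}
\Phi\Big(\sum_kq_k\Big)=\sum_k\big[\Phi(q_k+q_{k+1})-\Phi(q_k)\big].
\end{equation*}
Let $m_k=\Pr(X\in I_k)$, and let $X_k$ be $X$ conditioned on $I_k$ and translated to the origin. Then $\int\Phi(q_k)=\Phi(m_k)+m_kh(X_k+tN)$, and $\int|\Phi(q_k)|\le\Phi(m_k)+Cm_k$ by~(\ref{cont}). The same holds for $I_k\cup I_{k+1}$. Since $X\in\mathcal{L}$, we have $\sum_k\Phi(m_k)<\infty$, and the series may be integrated term by term. The conditioned inputs are uniformly bounded, so the resulting series converges in $C^\beta([t_1,t_2])$.
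\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Let $q$ be the PDF of $N+\sqrt[\alpha]{\eta}N_0$. By~\cite[Lemma 2]{FA}, for $N\in\mathcal{L}$ and $\eta>0$ the derivative of its entropy is $-\int\partial_\eta q\,\ln q\,dy$. Here $\partial_\eta q=-(-\Delta)^{\alpha/2}q$. The bounds $|q''|\le C_\eta q$ and $|\ln q|\le C_\eta\ell$ justify symmetrizing the integral, which then equals
\begin{equation*}
c_\alpha\iint\frac{(q(y)-q(y'))(\ln q(y)-\ln q(y'))}{|y-y'|^{1+\alpha}}\,dy\,dy'\ge4c_\alpha\iint\frac{\big(\sqrt{q(y)}-\sqrt{q(y')}\big)^2}{|y-y'|^{1+\alpha}}\,dy\,dy'
\end{equation*}
for some $c_\alpha>0$. As $J_\alpha(N)$ is finite, the mean value theorem provides a sequence $\eta\to0$ along which the left side is bounded. Since $q\to p$ in $L^1$, Fatou's lemma gives $u\in H^{\alpha/2}$, and Theorem~\ref{thm2} applies.
\end{IEEEproof}

\subsection{The Examples}

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
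We begin with (a). Fix an integer $m>\beta$ and let $\theta(x)=(1+x^2)^{-1}$. Frequencies $\lambda_n\ge1$ will be chosen inductively. With $\epsilon_n=\lambda_n^{-\beta/2}$, we require $\lambda_{n+1}\ge2\lambda_n$, $\epsilon_1\le\frac14$ and $\epsilon_{n+1}\le\epsilon_n^3$. Define
\begin{equation*}
f_n(x)=\theta(x)\sum_{j=1}^n\epsilon_j\sin(\lambda_jx),\qquad p_n=p_0(1+f_n),\qquad p=\lim_np_n .
\end{equation*}
Each $f_n$ is odd and $|f_n|\le\frac12$, so these are PDFs between $p_0/2$ and $3p_0/2$. Let $q_n(y)=\frac12(p_n(y)+p_n(y-a))$, $g_n(a)=\int\Phi(q_n)\,dy$ and $k=p_0\theta$. Then
\begin{equation*}
q_n-q_{n-1}=\frac{\epsilon_n}2\big[k(y)\sin\lambda_ny+k(y-a)\sin\lambda_n(y-a)\big],\qquad|q_n-q_{n-1}|\le\epsilon_nq_0 .
\end{equation*}
Keep $\lambda_1,\dots,\lambda_{n-1}$ fixed and let $\lambda_n\to\infty$. Uniformly for $0\le a\le n$,
\begin{equation}
\label{expand}
g_n(a)=g_{n-1}(a)-\epsilon_n^2\big(A_n(a)+B_n(a)\cos\lambda_na\big)+o(\epsilon_n^2),
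\end{equation}
where
\begin{equation*}
A_n=\int\frac{k(y)^2+k(y-a)^2}{16\,q_{n-1}}\,dy,\qquad B_n=\int\frac{k(y)k(y-a)}{8\,q_{n-1}}\,dy\ \ge\ B(a):=\int\frac{k(y)k(y-a)}{12\,q_0}\,dy .
\end{equation*}
To justify~(\ref{expand}), expand $\Phi$ to second order about $q_{n-1}$. The remainder integrates to $O(\epsilon_n^3)$. The linear term and the parts of the quadratic term that oscillate in $y$ have amplitudes whose $y$-derivatives are all integrable, by~(\ref{stable}). They therefore decay faster than any power of $\lambda_n$. The rest of the quadratic term is the one displayed.

The functions $g_{n-1},A_n,B_n$ are smooth and do not depend on $\lambda_n$, and $B$ is continuous and positive. Let $\Delta_n$ be the forward difference with step $\pi/\lambda_n$. At the multiples $a$ of $2\pi/\lambda_n$ in $[0,n-1]$, equation~(\ref{expand}) gives
\begin{equation*}
\Delta_n^mg_n(a)=O(\lambda_n^{-m})-\lambda_n^{-\beta}\big((-2)^mB_n(a)+o(1)\big).
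\end{equation*}
We choose $\lambda_n$ so large that $|\Delta_n^mg_n(a)|\ge\lambda_n^{-\beta}B(a)$ at all these points. The later terms are negligible, since locally uniformly in $a$,
\begin{equation*}
|g-g_n|\le C\sum_{j>n}\epsilon_j\int q_0(1+|\ln q_0|)\,dy=O(\epsilon_n^3).
\end{equation*}
Given $a_*>0$, let $a_n$ be the first multiple of $2\pi/\lambda_n$ above $a_*$. Then
\begin{equation*}
\liminf_n\lambda_n^\beta\,|\Delta_n^mg(a_n)|\ge B(a_*)>0 .
\end{equation*}
If $g$ were a smooth function plus $o(|a-a_*|^\beta)$, this limit would be zero. This excludes the expansion in (a) at $t_0=1/a_*$.

To check the smoothness of the noise, write $u=\sqrt{p_0}+\sum_nd_n$ with
\begin{equation}
\label{dn}
d_n=\frac{\epsilon_n\sqrt{p_0}\,\theta\sin(\lambda_nx)}{\sqrt{1+f_n}+\sqrt{1+f_{n-1}}},\qquad|d_n^{(i)}|\le C_i\,\epsilon_n\lambda_n^i\,\theta .
\end{equation}
The constants do not depend on the frequencies, because $|f_j^{(i)}|\le C_i\lambda_n^i$ for $j\le n$. Hence $\|d_n\|_{H^s}\le C\lambda_n^{s-\beta/2}$ for $s\ge0$, which is summable when $s<\beta/2$. By~(\ref{stable}), $\sqrt{p_0}$ lies in every $H^s$. This proves (a).

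For (b), let $\beta=1$. Equation~(\ref{dn}) gives $|d_n(x+z)-d_n(x)|\le C\lambda_n^{-1/2}\min(1,\lambda_n|z|)\,\theta(x)$ for $|z|\le1$. Summing over the lacunary sequence $\lambda_n$ shows that $u$ is $1/2$-H\"older. Moreover, the integral~(\ref{K}) for $d_n$, with the factor $\kappa$ inserted, is at most
\begin{equation*}
C\int_0^{\lambda_n}\kappa(s/\lambda_n)\min(1,s^{-2})\,ds .
\end{equation*}
This tends to zero as $\lambda_n\to\infty$ by the DCT, so we may also require that it be at most $4^{-n}$. Minkowski's inequality then shows that the integral for $u$ is finite.

For (c), choose a smooth $u\ge0$ with $\|u\|=1$ that equals $\sqrt{p_0}$ outside a bounded interval, equals $x^2$ near $0$ and $(x-1)^2$ near $1$, and has no other zeros. It lies in every $H^s$. Put $a=1+2\epsilon$ and $y=1+\epsilon+z$, and fix a small $z_0>0$. For small $|\epsilon|$ and $|z|\ge z_0$, the PDF $q=\frac12(p(y)+p(y-a))$ is comparable to $p_0(z)$ and satisfies $|\partial_\epsilon^iq|\le C_iq$. This region contributes a smooth function of $\epsilon$ to the entropy. For $|z|\le z_0$,
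\begin{equation*}
q=z^4+6\epsilon^2z^2+\epsilon^4=(z^2+\gamma_+^2\epsilon^2)(z^2+\gamma_-^2\epsilon^2),\qquad\gamma_\pm=\sqrt2\pm1 .
\end{equation*}
Integration by parts, polynomial division and the identity $\int_{-z_0}^{z_0}(z^2+b^2)^{-1}dz=\pi/|b|-(2/b)\arctan(b/z_0)$ give
\begin{equation*}
\int_{-z_0}^{z_0}z^{2j}\ln(z^2+b^2)\,dz=\frac{2\pi(-1)^j}{2j+1}\,|b|^{2j+1}+(\text{a function analytic at }b=0).
\end{equation*}
Up to a smooth function, the entropy is therefore
\begin{equation*}
-2\pi|\epsilon|^5\sum_\pm\Big(\frac{\gamma_\pm^5}5-2\gamma_\pm^3+\gamma_\pm\Big)=-2\sqrt2\,\pi|\epsilon|^5\Big(\frac{58}5-20+2\Big)=\frac{2\sqrt2\,\pi}5\,|a-1|^5 .
\end{equation*}
This has no fifth derivative at $a=1$, which proves (c).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{FA} J. Fahs and I. Abou-Faycal, ``Sufficient conditions for existence of $J_\alpha(X+\sqrt[\alpha]{\eta}N)$,'' arXiv:1604.02058, 2016.
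\bibitem{FA2} J. Fahs and I. Abou-Faycal, ``Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1609.00832.
\bibitem{Barron} A. R. Barron, ``Monotonic central limit theorem for densities,'' Dept. of Statistics, Stanford University, Tech. Rep. 50, 1984.
\bibitem{GK} L. Gavalakis and I. Kontoyiannis, ``Conditions for equality and stability in Shannon's and Tao's entropy power inequalities,'' arXiv:2509.14021, 2025.
\bibitem{EGK} N. El Fartass, L. Gavalakis and I. Kontoyiannis, ``$L^1$ stability of the entropy power inequality in $\R^d$ without moment assumptions,'' arXiv:2611.27790, 2026.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Additive non-Gaussian noise channels: Mutual information and conditional mean estimation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.
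\bibitem{PSQ} S. Park, E. Serpedin and K. Qaraqe, ``On the equivalence between Stein and De Bruijn identities,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1202.0015.
\bibitem{BN} H. Brezis and L. Nirenberg, ``Degree theory and BMO; Part I: Compact manifolds without boundaries,'' \emph{Selecta Math.}, vol.~1, 1995.
\bibitem{LV} P.-L. Lions and C. Villani, ``R\'egularit\'e optimale de racines carr\'ees,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~321, 1995.
\bibitem{Cam} S. Campanato, ``Propriet\`a di una famiglia di spazi funzionali,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~18, 1964.
\bibitem{BM} G. Bourdaud and Y. Meyer, ``Fonctions qui op\`erent sur les espaces de Sobolev,'' \emph{J. Funct. Anal.}, vol.~97, 1991.
\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
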